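\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Price of Re-Sampling in Zero-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a generative model, $\tO((1-\gamma)^{-3}\epsilon^{-2})$ samples per state and joint action suffice to learn an $\epsilon$-optimal policy, both in Markov decision processes (MDPs) and in zero-sum Markov games. This assumes that the agent samples once and commits to the result. We ask what happens if it samples again. Call a learner \emph{sound} if it remains $\epsilon$-optimal when re-run on fresh samples before every move, and \emph{stable} if independent runs return nearly the same $\epsilon$-optimal policy. We show that both requirements separate games from MDPs. In games with at least $(1-\gamma)^{-1}$ states, they raise the reward-agnostic minimax rate to $\tilde\Theta((1-\gamma)^{-5}\epsilon^{-2})$. Model-based learning with an entropy-regularized planning oracle attains this rate. In MDPs, they cost only logarithmic factors. In particular, we improve the horizon dependence of approximately replicable reinforcement learning from $(1-\gamma)^{-5}$ to the optimal $(1-\gamma)^{-3}$. The lower bound comes from a game whose near-optimal policies must switch actions one state at a time. The upper bound comes from a rule for mixing MDP policies that preserves near-optimality from every initial state, together with a hypercontractive inequality for estimating its weights.
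\end{abstract}

\section{Introduction}\label{sec:intro}

The simplest way to use a simulator of a Markov game is to draw samples once, solve the empirical game, and commit to the resulting policy. Write $S,A,B$ for the numbers of states and actions, and $H=(1-\gamma)^{-1}$ for the effective horizon. \citet{zhang2023} proved that this approach finds an $\epsilon$-Nash equilibrium of a zero-sum game from $\tO(SABH^3/\epsilon^2)$ samples, provided that the planning oracle is \emph{smooth}, that is, Lipschitz in the empirical Q-values. The sampling is \emph{reward-agnostic}: it does not use the reward. Their bound for a general oracle has $H^5$ in place of $H^3$.

In that work smoothness is a device for the proof. It suggests, however, that it should matter little which data set was drawn. We ask whether this is true: \emph{what does it cost to be allowed to sample again?}

The question arises in two ways. First, an agent may keep no plan, and call its simulator afresh before every move. It then plays the \emph{mean} of the learner's output, as does a large ensemble of independently trained policies. Second, one may want an independent repetition of the training to give nearly the same policy. Neither property follows from the usual guarantee, because near-optimal policies are not unique and do not form a convex set. The answer turns out to depend on whether there is an opponent.

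\paragraph{Contributions.}
Table~\ref{tab} summarizes our results. First, we prove that in zero-sum Markov games each of the two properties forces every reward-agnostic learner to use $\Omega(SABH^5/\epsilon^2)$ samples, once $S\geq H$. Knowing the reward does not remove the separation: with constantly many actions, $\Omega(SH^4/\epsilon^2)$ samples are still needed. In particular, no choice of planning oracle gives either property at the usual minimax sample size. Second, we observe that the entropy-regularized oracle matches the reward-agnostic lower bound. Third, we give learners for MDPs that achieve each property with $\tO(SAH^3/\epsilon^2)$ samples. Thus the extra factor $H^2$ is due to the opponent.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
 & Sample once (known) & Sound & $\rho$-stable\\
\hline
MDPs & $H^3/\epsilon^2$ & $H^3/\epsilon^2$ & $H^3/(\epsilon\rho)^2$\\
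Zero-sum Markov games & $H^3/\epsilon^2$ & $H^5/\epsilon^2$ & $H^5/(\epsilon\rho)^2$\\
\hline
\end{tabular}
\caption{Reward-agnostic minimax number of samples per state and (joint) action, up to logarithmic factors, for small $\epsilon$ and $A\ge2$. The second row assumes $S\geq H$ and $B\geq3$. The ranges of $\epsilon$ are given in \S\ref{sec:res}.}\label{tab}
\end{table}

\paragraph{Related Work.}
The rate $H^3/\epsilon^2$ for a single run is due to \citet{azar2013}, \citet{sidford2018} and \citet{agarwal2020} for MDPs, and to \citet{zhang2023} for simultaneous-move games. The last paper also proves a reward-agnostic lower bound by letting the reward choose which joint action matters. We reuse this idea; see also \citet{liu2021}.

Judging a planner by the policy it induces when re-run at every step goes back to sparse sampling \citep{kearns2002}. The standard way to make that policy $\epsilon$-optimal is to estimate Q-values to accuracy $\epsilon/H$ \citep{singh1994}. In the tabular setting this costs $H^5/\epsilon^2$ samples per state-action pair. We are not aware of a better earlier bound, or of a tabular lower bound that separates replanning from committing.

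Our notion of stability is the approximate replicability of \citet{karbasi2023}, stated in total variation. Theirs is the closest earlier result. For MDPs they achieve closeness in R\'enyi divergence with $\tO(SAH^5/(\epsilon\rho)^2)$ samples. Theorem~\ref{thm:stable} controls all R\'enyi divergences and saves a factor $H^2$. Exact replicability \citep{impagliazzo2022,karbasi2023,hopkins2025} is a different requirement, in which the runs share a random seed. Our runs share nothing. The sources of individual techniques are credited where they are used.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Zero-Sum Markov Games.}
A game $(\cS,\cA,\cB,P,r,\gamma)$ has transition kernel $P(\cdot\mid s,a,b)$ and reward $r(s,a,b)\in[0,1]$, which agent~1 maximizes and agent~2 minimizes. We assume $\gamma\in[3/4,1)$ throughout. For stationary policies $\mu,\nu$, let $V^{\mu,\nu}\in[0,H]^{\cS}$ be the discounted value. Put $V^{\mu,*}=\min_\nu V^{\mu,\nu}$, $V^*=\max_\mu V^{\mu,*}$ and $Q^*=r+\gamma PV^*$. An MDP is a game with $B=1$.

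A policy $\mu$ is \emph{$\epsilon$-optimal} if $V^{\mu,*}\geq V^*-\epsilon$ at every state. An $\epsilon$-optimal policy for each agent gives a $2\epsilon$-Nash equilibrium, and each half of an $\epsilon$-Nash equilibrium is $2\epsilon$-optimal. We therefore consider agent~1 only. The distance between two policies is
\[
D(\mu,\mu')=\max_s\|\mu(\cdot\mid s)-\mu'(\cdot\mid s)\|_{TV}.
\]

\paragraph{Learners with a Generative Model.}
A learner with \emph{budget} $T$ makes at most $T$ adaptively chosen calls to a simulator, which returns a sample from $P(\cdot\mid s,a,b)$. It then outputs a stationary policy $\hat\mu$. It may be randomized. A \emph{reward-aware} learner knows $r$ from the start. A \emph{reward-agnostic} learner receives $r$ after its last call.

\begin{definition}[Soundness and Stability]
A learner is \emph{$\epsilon$-sound} if, in every game, the mean policy $\EE\hat\mu$ is $\epsilon$-optimal. It is \emph{$(\epsilon,\rho,\delta)$-stable} if, for every game, there is a policy $\mu^\bullet$ such that with probability at least $1-\delta$, the output $\hat\mu$ is $\epsilon$-optimal and $D(\hat\mu,\mu^\bullet)\leq\rho$.
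\end{definition}

An agent that runs the learner independently before each move, and draws its action from the output, follows exactly the policy $\EE\hat\mu$. For such an agent $T$ is the number of samples \emph{per move}.

\paragraph{Model-Based Approach.}
Draw $N$ samples at every $(s,a,b)$, and let $\hat Q$ be the equilibrium Q-function of the empirical game. We use the following result, which is the value estimation theorem of \citet[\S3.2]{zhang2023} with exact planning.

\begin{lemma}[\citealp{zhang2023}]\label{lem:known}
There is an absolute constant $c$ such that for $\zeta\in(0,\sqrt H]$, $\delta\in(0,1]$ and $N\geq cH^3\zeta^{-2}\log(cSABH^2/\delta)$, we have $\|\hat Q-Q^*\|_\infty\leq\zeta$ with probability at least $1-\delta$.
\end{lemma}

\section{Main Results}\label{sec:res}

The notation $\tO$ hides powers of the logarithm of $SABH/(\epsilon\rho\delta)$.

\subsection{Lower Bounds}

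\begin{theorem}[Lower Bounds]\label{thm:lb}
Let $S\geq4$, $A\geq2$ and $\epsilon\in(0,H/1600]$. Put $k=\min\{\lfloor S/4\rfloor,\lceil H/200\rceil\}$ if $B\geq3$, and $k=1$ otherwise. For an absolute constant $c>0$, every $\epsilon$-sound learner has budget
\[
T\geq c\,\frac{SAB\,k^2H^3}{\epsilon^2}\quad\text{if it is reward-agnostic},\qquad
T\geq c\,\frac{S\,kH^3}{\epsilon^2}\quad\text{if it is reward-aware}.
\]
For $(\epsilon,\rho,1/3)$-stable learners with $\rho\in(0,1/16]$, both bounds hold with an additional factor $\rho^{-2}$.
\end{theorem}

When $S\geq H$ and $B\geq3$ we have $k=\Theta(H)$, so the two bounds scale as $H^5$ and $H^4$. The proof is in Appendix~\ref{app:lb}.

The hard game contains a line of $k$ states. At all of them, the better action of agent~1 is determined by the same unknown transition probability. If agent~1 hesitates at two neighbouring states, agent~2 can move it back and forth between them and charge it on every round trip. Hence, as the unknown probability varies, the states must switch actions \emph{one after another}. Each switch has to be completed within about a $1/k$ fraction of the usual indifference interval. Resolving such a fraction takes $k^2$ times as many samples.

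\subsection{Near-Optimality in Markov Games}

Let $\operatorname{Ent}$ denote Shannon entropy. The regularized oracle of \citet{zhang2023}, with this regularizer, returns
\begin{equation}\label{eq:oracle}
\hat\mu(\cdot\mid s)=\arg\max_{x\in\Delta(\cA)}\ \min_{y\in\Delta(\cB)}\ x^\top\hat Q(s,\cdot,\cdot)\,y+\tau\operatorname{Ent}(x)-\tau\operatorname{Ent}(y).
\end{equation}

\begin{theorem}[Soundness and Stability in Games]\label{thm:game}
Let $\epsilon\in(0,H]$, $\rho,\delta\in(0,1]$ and $\tau=\epsilon/(8H\log(3AB))$. The model-based approach with the oracle \eqref{eq:oracle} is $\epsilon$-sound with $N=\tO(H^5/\epsilon^2)$, and $(\epsilon,\rho,\delta)$-stable with $N=\tO(H^5/(\epsilon\rho)^2)$.
\end{theorem}

The proof is short and uses standard arguments. The point is that they cannot be improved. By Theorem~\ref{thm:lb}, these budgets are minimax optimal among reward-agnostic learners in each of $S,A,B,H,\epsilon,\rho$, up to logarithmic factors, when $S\geq H$, $A\ge 2$ and $B\geq3$.

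\subsection{Near-Optimality in MDPs}

One might expect $H^5$ for MDPs too. Informally, consider two rooms with equal reward rates, and a planner whose value estimates have errors of order $\zeta$. If changing rooms costs $\zeta/10$, then a greedy planner with fresh samples changes its mind at a constant fraction of the steps. It loses order $\zeta H$. The next two theorems show that without an opponent, losses of this kind can always be avoided.

\begin{theorem}[Soundness in MDPs]\label{thm:sound}
Let $B=1$ and $\epsilon\in(0,1]$. There is an $\epsilon$-sound reward-aware learner with budget $\tO(SAH^3/\epsilon^2)$. There is an $\epsilon$-sound reward-agnostic learner that draws $\tO(H^3/\epsilon^2+SH^2)$ samples at each state-action pair.
\end{theorem}

\begin{theorem}[Stability in MDPs]\label{thm:stable}
Let $B=1$ and $\epsilon,\rho,\delta\in(0,1]$. There is a reward-aware learner with budget $\tO(SAH^3/(\epsilon\rho)^2)$ and the following property. For every MDP there is a policy $\pi^\bullet$ such that, with probability at least $1-\delta$, the output $\hat\pi$ is $\epsilon$-optimal and
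\[
e^{-\rho}\pi^\bullet(a\mid s)\leq\hat\pi(a\mid s)\leq e^{\rho}\pi^\bullet(a\mid s)\qquad\text{for all }s,a.
\]
In particular, the learner is $(\epsilon,\rho,\delta)$-stable. A reward-agnostic learner achieves the same with $\tO(\rho^{-2}(H^3/\epsilon^2+SAH^3))$ samples at each state-action pair.
\end{theorem}

Thus, with probability at least $1-2\delta$, every R\'enyi divergence between two independent outputs is at most $2\rho$ at every state. By Theorem~\ref{thm:lb} with $k=1$, the reward-aware budgets are optimal in $S,H,\epsilon,\rho$ up to logarithmic factors. The reward-agnostic budgets are optimal in all parameters once the additive terms are of lower order. This happens for $\epsilon\leq\sqrt{H/S}$ in Theorem~\ref{thm:sound}, and for $\epsilon\leq1/\sqrt{SA}$ in Theorem~\ref{thm:stable}.

\section{Proofs}\label{sec:proof}

\paragraph{Notation.}
Outside \S\ref{sec:pf-game}, this section concerns MDPs. We write $\pi$ for a policy, $P_{s,a}$ for a row of the kernel, and $P^\pi,r^\pi$ for the state-to-state kernel and the reward under $\pi$. Operations on vectors are entrywise. The \emph{gap} of an action is $\ell(s,a)=V^*(s)-Q^*(s,a)\geq0$. The occupancy measure from a uniform start is $d^\pi=(SH)^{-1}\one^\top(I-\gamma P^\pi)^{-1}$. It is a probability vector, and
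\begin{equation}\label{eq:flow}
d^\pi\geq\frac1{SH},\qquad \gamma d^\pi P^\pi=d^\pi-\frac{\one^\top}{SH}.
\end{equation}
We also use the performance difference identity
\begin{equation}\label{eq:pd}
V^\pi-V^{\pi'}=(I-\gamma P^{\pi'})^{-1}\big(V^\pi-r^{\pi'}-\gamma P^{\pi'}V^\pi\big),
\end{equation}
which implies $\|V^\pi-V^{\pi'}\|_\infty\leq H^2D(\pi,\pi')$.

A \emph{$\lambda$-certificate} is a pair $(\pi,V)$, with $\pi$ deterministic, such that
\[
0\leq V\leq r^\pi+\gamma P^\pi V\qquad\text{and}\qquad V\geq V^*-\lambda .
\]
Iterating the first condition gives $V\leq V^\pi\leq V^*$. Hence $Q^*(s,\pi(s))\geq V(s)$, so a $\lambda$-certificate only uses actions with gap at most $\lambda$.

\paragraph{Proof Roadmap.}
Theorem~\ref{thm:game} is proved in \S\ref{sec:pf-game}. Theorems~\ref{thm:sound} and \ref{thm:stable} take three steps.
\begin{enumerate}
\item \textbf{Mixing policies.} A random certificate yields one near-optimal policy if it is averaged at each state $s$ with weight $d^\pi(s)e^{V(s)/\lambda}$ (Lemma~\ref{lem:mix}). Averaging over the output law of a base learner defines a target policy that does not depend on the data.
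\item \textbf{Estimating the weights.} The weights may be as small as $1/(SH)$, and plain Monte Carlo would need about $SH$ data sets to estimate them. We instead run a noisy base learner many times on the \emph{same} data set. Hypercontractivity shows that a data set rarely inflates a weight by more than a constant factor (Lemmas~\ref{lem:hyper} and \ref{lem:table}).
\item \textbf{Reaching the target.} With logarithmically many data sets, rejection sampling draws an action from the target (\S\ref{sec:pf-sound}), and averaging approximates the target (\S\ref{sec:pf-stable}).
\end{enumerate}

\subsection{Important Lemmas}

Weighting policies by their occupancy measures preserves the value from one initial distribution \citep{derman1966}. Switching at each state to the policy of highest value preserves the value from every state \citep{chang2004}, but is discontinuous. The following rule lies between the two.

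\begin{lemma}[Mixing]\label{lem:mix}
Let $(\pi,V)$ be a random $\lambda$-certificate. Then the policy
\[
\bar\pi(a\mid s)\ \propto\ \EE\big[d^\pi(s)\,e^{V(s)/\lambda}\,\one\{\pi(s)=a\}\big]
\]
is $\lambda\log(eS)$-optimal.
\end{lemma}
\begin{proof}
Let $U=V^{\bar\pi}$ and $G(s,a)=r(s,a)+\gamma P_{s,a}U-U(s)$. These are not random, and $\sum_a\bar\pi(a\mid s)G(s,a)=0$. Put $x=(V-U)/\lambda$ and $G^\pi(s)=G(s,\pi(s))$. The certificate property gives $\gamma P^\pi x\geq x-G^\pi/\lambda$. By Jensen's inequality and $e^{-t}\geq1-t$,
\[
(1-\gamma)+\gamma P^\pi e^x\ \geq\ e^{\gamma P^\pi x}\ \geq\ e^x\,(1-G^\pi/\lambda).
\]
Multiply on the left by $d^\pi$ and use \eqref{eq:flow}. The term $d^\pi e^x$ cancels, leaving
\[
(1-\gamma)\Big(\frac1S\sum_se^{x(s)}-1\Big)\leq\frac1\lambda\sum_se^{-U(s)/\lambda}\,d^\pi(s)\,e^{V(s)/\lambda}\,G(s,\pi(s)).
\]
By the definition of $\bar\pi$, each summand on the right has mean zero. Hence $\EE e^{x(s)}\leq S$ for every $s$. Since $x\geq(V^*-U)/\lambda-1$, we obtain $V^*-U\leq\lambda(1+\log S)$.
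\end{proof}

The next lemma is a hypercontractive form of the fact that locally private channels contract information \citep{duchi2013}. Its induction step is the classical tensorization argument \citep{bonami1970,ahlswede1976}.

\begin{lemma}[Hypercontractivity]\label{lem:hyper}
Let $X_1,\dots,X_J$ be independent. Given $X=(X_1,\dots,X_J)$ and $Y_{<j}$, let $Y_j$ have density $k_j(\cdot\mid X_j,Y_{<j})$. Suppose that $k_j(y\mid x,y_{<j})\leq(1+\kappa)\,k_j(y\mid x',y_{<j})$ for all $j,x,x',y,y_{<j}$. If $p,q>1$ and $q\kappa^2\leq1-1/p$, then every bounded $f\geq0$ satisfies
\[
\big\|\EE[f(Y)\mid X]\big\|_q\leq\|f(Y)\|_p .
\]
\end{lemma}
\begin{proof}
Write $F(x)=\EE[f(Y)\mid X=x]$. First let $J=1$. Normalize so that $\EE f=1$, and put $h=\EE[f\log f]$. The density $\Lambda_x$ of $Y$ given $X=x$, relative to the law of $Y$, satisfies $|\Lambda_x-1|\leq\kappa$. By Pinsker's inequality,
\[
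|F(x)-1|=\big|\EE[(f-1)(\Lambda_x-1)]\big|\leq\kappa\,\EE|f-1|\leq\kappa\sqrt{2h}.
\]
Since $\EE F=1$, Hoeffding's lemma gives $\EE F^q\leq\EE e^{q(F-1)}\leq e^{q^2\kappa^2h}$. Jensen's inequality gives $\EE f^p=\EE[fe^{(p-1)\log f}]\geq e^{(p-1)h}$. Therefore $\|F\|_q\leq e^{q\kappa^2h}\leq e^{(1-1/p)h}\leq\|f\|_p$.

Now let $J>1$. Conditioning on $Y_1=y$ does not change the law of $X_{>1}$. Let $F_y(x_{>1})=\EE[f\mid Y_1=y,X_{>1}=x_{>1}]$. By induction, $\|F_y\|_q\leq g(y):=\EE[f^p\mid Y_1=y]^{1/p}$. Since $F(x)=\int k_1(y\mid x_1)F_y(x_{>1})\,dy$, Minkowski's inequality gives $\|F(x_1,\cdot)\|_q\leq\EE[g(Y_1)\mid X_1=x_1]$. Take the $q$-norm over $x_1$ and apply the case $J=1$ to $g$.
\end{proof}

The last lemma lets us replace the occupancy measures in Lemma~\ref{lem:mix} by estimates.

\begin{lemma}\label{lem:robust}
Let $\pi$ be $\eta$-optimal. Suppose that $\pi'$ only uses actions with gap at most $\eta$, and that $\sum_a\big(\sqrt{\pi(a\mid s)}-\sqrt{\pi'(a\mid s)}\big)^2\leq1/(16H)$ for every $s$. Then $\pi'$ is $10\eta$-optimal.
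\end{lemma}
\begin{proof}
Stop the trajectory after each action with probability $1-\gamma$. The number $n$ of actions has mean $H$. Let $R$ be the sum of their gaps. By \eqref{eq:pd}, the mean of $R$ under a policy is the suboptimality of that policy at the initial state. So $\PP^\pi(R>4\eta)\leq1/4$ from every state.

At every state the Hellinger affinity of $\pi$ and $\pi'$ is at least $1-1/(32H)$. The affinity of the two trajectory laws is therefore at least $\EE(1-1/(32H))^n\geq31/32$. Their total variation distance is then at most $\sqrt{1-(31/32)^2}\leq1/4$. Hence $\PP^{\pi'}(R>4\eta)\leq1/2$ from every state. When the running sum of gaps first exceeds $4\eta$, it is at most $5\eta$. By the strong Markov property, $W=\|V^*-V^{\pi'}\|_\infty$ satisfies $W\leq5\eta+W/2$.
\end{proof}

\subsection{An Auxiliary Noisy Learner}\label{sec:aux}

A \emph{query} is a tuple $(s,a,h,t)$ with $h\in\mathbb R^{\cS}$ and $t>0$. An answer is \emph{accurate} if it is within $t$ of $P_{s,a}h$. The \emph{cost} of the query is $\Var_{P_{s,a}}(h)/t^2+\|h\|_\infty/t$. The following lemma restates the variance-reduced value iteration of \citet{sidford2018} in terms of queries. Since we need this particular form, we prove it in \S\ref{app:vi}.

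\begin{lemma}\label{lem:vi}
For $\lambda\in(0,1]$, there is a deterministic procedure that asks $J=\tO(SAH)$ adaptive queries and returns a pair $(\pi,V)$. The state-action pair of the $j$-th query, and a number $\chi_j\ge1$, are fixed in advance and do not depend on $P$ or $r$. The procedure has the following properties.
\begin{enumerate}
\item If the first $j-1$ answers are accurate, the $j$-th query costs at most $\chi_j$.
\item The numbers $\chi_j$ belonging to any one pair $(s,a)$ sum to $\mathcal O(H^3\lambda^{-2}\log(H/\lambda))$.
\item If all answers are accurate, $(\pi,V)$ is a $\lambda$-certificate.
\end{enumerate}
\end{lemma}

From now on, let
\[
\lambda=\frac{\epsilon}{40\log(eSA)},\qquad L=C\log\frac{SAH}{\epsilon\rho\delta},
\]
where $C$ is a large absolute constant, and $\rho=\delta=1$ in the proof of Theorem~\ref{thm:sound}. We call a quantity \emph{negligible} if it is at most $e^{-L}$ times a fixed polynomial in $S,A,H,1/\epsilon,1/\rho,L$. By the choice of $C$, negligible quantities are smaller than each inverse-polynomial threshold that we compare them with.

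\paragraph{Data sets and runs.}
A \emph{data set} $X=(X_1,\dots,X_J)$ consists of independent blocks. Block $X_j$ contains $\lceil128L^5\chi_j\rceil$ samples from the state-action pair of query $j$. So a data set has $\tO(H^3/\epsilon^2)$ samples per pair, and can be drawn without knowing the reward.

A \emph{run} on $X$ executes the procedure of Lemma~\ref{lem:vi}. It answers the $j$-th query $(s,a,h,t)$ by
\begin{equation}\label{eq:answer}
Y_j=(\text{mean of }h\text{ over }X_j)+\frac{t}{2L}\,\xi_j ,
\end{equation}
where $\xi_j$ is a fresh standard Laplace variable, as in \citet{dwork2006}. Having obtained $(\pi,V)$, the run performs one \emph{rollout} with fresh samples. It starts from a uniform state, draws $n\ge 0$ with probability $(1-\gamma)\gamma^n$, and follows $\pi$ for $\min\{n,\lceil HL\rceil\}$ steps.

A \emph{round} draws a fresh data set and performs $m$ runs on it, with independent noise and rollouts. Let run $i$ return $(\pi_i,V_i)$, and let its rollout end at $s_i$. The round returns the table
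\begin{equation}\label{eq:realtable}
Z(s,a)=\frac1m\sum_{i=1}^m\one\{s_i=s,\ \pi_i(s)=a\}\,e^{V_i(s)/\lambda}.
\end{equation}
For any table we write $Z(s,E)=\sum_{a\in E}Z(s,a)$ and $Z(s)=Z(s,\cA)$. Both $m$ and the number of rounds will be polynomial.

\paragraph{Ideal rounds.}
For the analysis we make four changes.
\begin{enumerate}
\item The empirical mean in \eqref{eq:answer} is projected onto the interval $P_{s,a}h\pm t/(8L^2)$.
\item Rollouts are not truncated, so that $s_i$ has law $d^{\pi_i}$.
\item Runs whose output is not a $\lambda$-certificate contribute zero to \eqref{eq:realtable}.
\item Row $s$ of every table is multiplied by $e^{-V^*(s)/\lambda}$, so that each summand lies in $[0,1]$.
\end{enumerate}
Our learners will be invariant under the last change. The first three take effect only with negligible probability. Indeed, block $X_j$ is independent of the $j$-th query of a run. If the earlier answers were accurate, Bernstein's inequality shows that the projection is active with probability at most $2e^{-L}$. An ideal answer is accurate unless $|\xi_j|>L$, which has probability $e^{-L}$. A rollout is truncated with probability at most $e^{-L}$. A union bound over all queries and runs finishes the argument.

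We therefore work with ideal rounds. Their tables are i.i.d., and we let $w=\EE Z$. An ideal run returns a $\lambda$-certificate with probability at least $1/2$. By \eqref{eq:flow} and $V\geq V^*-\lambda$,
\begin{equation}\label{eq:floor}
w(s)\geq\frac1{6SH}.
\end{equation}
Apply Lemma~\ref{lem:mix} to the output of an ideal run, conditioned on being a $\lambda$-certificate. It shows that the \emph{target policy}
\begin{equation}\label{eq:target}
\pi^\circ(a\mid s)=w(s,a)/w(s)\qquad\text{is }(\epsilon/40)\text{-optimal}.
\end{equation}

\begin{lemma}\label{lem:table}
For every $s\in\cS$, $E\subseteq\cA$ and $b\geq\max\{w(s,E),L/(2m)\}$, we have $\PP(Z(s,E)>15b)\leq2e^{-L}$.
\end{lemma}
\begin{proof}
The output $(\pi,V)$ of a run is a function of its answers $Y$. Define
\[
f(Y)=d^\pi(s)\,\one\{\pi(s)\in E\}\,e^{(V(s)-V^*(s))/\lambda}
\]
if the output is a $\lambda$-certificate, and $f(Y)=0$ otherwise. Then $0\leq f\leq1$ and $\EE f=w(s,E)\leq b$. Moreover, $F:=\EE[f\mid X]$ equals $\EE[Z(s,E)\mid X]$.

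Changing $X_j$ moves the projected mean by at most $t/(4L^2)$. It thus changes the density of $Y_j$ by a factor of at most $e^{1/(2L)}\leq1+1/L$. Apply Lemma~\ref{lem:hyper} with $\kappa=1/L$, $q=L$ and $1/p=1-1/L$. Since $b\geq L/(2m)\geq e^{-L}$,
\[
\|F\|_L\leq\|f\|_p\leq b^{1-1/L}\leq eb .
\]
By Markov's inequality, $\PP(F>e^2b)\leq e^{-L}$. Given $X$, the variable $Z(s,E)$ is an average of $m$ i.i.d.\ variables in $[0,1]$ with mean $F$. If $F\leq e^2b$, the Chernoff bound shows that it exceeds $2e^2b<15b$ with probability at most $\exp(-me^2b/3)\leq e^{-L}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:game}}\label{sec:pf-game}

Choose $N$ as in Lemma~\ref{lem:known} with $\zeta=\rho\tau$, and suppose that $\|\hat Q-Q^*\|_\infty\leq\zeta$. Let $\mu^\bullet$ be given by \eqref{eq:oracle} with $Q^*$ in place of $\hat Q$. By Lemma~\ref{lem:smooth} in \S\ref{app:smooth}, we have $D(\hat\mu,\mu^\bullet)\leq\rho$, and for all $s,b$,
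\begin{equation}\label{eq:onestep}
V^*(s)-\sum_a\hat\mu(a\mid s)Q^*(s,a,b)\leq\tau\log(AB)+2\zeta\leq\frac{\epsilon}{2H}.
\end{equation}
Suppose that a policy $\mu$ makes the left side at most $\epsilon/H$ for all $s,b$. Then $r^{\mu,\nu}+\gamma P^{\mu,\nu}V^*\geq V^*-\epsilon/H$ for every $\nu$, and iterating shows that $\mu$ is $\epsilon$-optimal. This proves stability.

For soundness, take $\rho=1$ and $\delta=\epsilon/(2H^2)$. The left side of \eqref{eq:onestep} is affine in $\hat\mu$ and never exceeds $H$. At $\EE\hat\mu$ it is therefore at most $\epsilon/(2H)+\delta H=\epsilon/H$. \qed

\subsection{Proof of Theorem \ref{thm:sound}}\label{sec:pf-sound}

Let $m=\lceil3SHL\rceil$ and $K=\lceil1800L\rceil$. The learner performs $2K$ rounds and obtains tables $Z_1,\dots,Z_{2K}$. At each state $s$ it computes
\[
M(s)=\frac{30}K\sum_{i\leq K}Z_i(s).
\]
It then goes through $i=K+1,\dots,2K$, accepting $i$ with probability $\min\{1,Z_i(s)/M(s)\}$. At the first accepted $i$, it sets $\hat\pi(s)=a$ with probability $Z_i(s,a)/Z_i(s)$. If $M(s)=0$ or nothing is accepted, it picks an arbitrary action.

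Fix $s$. By \eqref{eq:floor}, Lemma~\ref{lem:table} applies with $E=\cA$ and $b=w(s)$. Up to negligible probability, we may therefore replace row $s$ of each table by
\[
Z_i'(s,\cdot)=Z_i(s,\cdot)\,\one\{Z_i(s)\leq15w(s)\}.
\]
These rows are i.i.d. Their mean $w'(s,\cdot)$ is at most $w(s,\cdot)$ entrywise, and $w(s)-w'(s)\leq2e^{-L}\leq w(s)/4$. By Hoeffding's inequality, the average of $Z'_1(s),\dots,Z_K'(s)$ is within $w(s)/4$ of $w'(s)$, except with probability $2e^{-L}$. In that case $15w(s)\leq M(s)\leq38w(s)$.

Condition on such a value of $M(s)$. Then $Z_i'(s)\leq M(s)$ always holds. So each later index, independently of the others, is accepted and yields action $a$ with probability exactly $w'(s,a)/M(s)$. These probabilities sum to at least $1/60$, so some index is accepted except with probability $e^{-K/60}$. Given acceptance, the action has law $w'(s,\cdot)/w'(s)$. This law is within $2e^{-L}/w(s)\leq12SHe^{-L}$ of $\pi^\circ(\cdot\mid s)$ in total variation.

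It follows that $D(\EE\hat\pi,\pi^\circ)$ is negligible, and in particular at most $\epsilon/(2H^2)$. By \eqref{eq:pd} and \eqref{eq:target}, the policy $\EE\hat\pi$ is $\epsilon$-optimal.

The data sets use $\tO(H^3/\epsilon^2)$ samples per pair. The rollouts use at most $2Km\lceil HL\rceil=\tO(SH^2)$ samples in total. This gives the reward-aware budget. A reward-agnostic learner draws that many extra samples at every pair in advance, and each rollout step consumes an unused one. \qed

\subsection{Proof of Theorem \ref{thm:stable}}\label{sec:pf-stable}

Let $\rho'=\rho/100$, $m=\lceil3SAH^2L\rceil$ and $K=\lceil450L/\rho'^2\rceil$. The learner performs $K$ rounds, averages the tables into $\bar Z$, and sets $\pi_Z(a\mid s)=\bar Z(s,a)/\bar Z(s)$, arbitrarily if $\bar Z(s)=0$. By Lemma~\ref{lem:known}, it also computes $\hat Q$ with $\|\hat Q-Q^*\|_\infty\leq\rho'\lambda$, except with probability $e^{-L}$. Define
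\[
\hat\psi(a\mid s)\propto e^{\hat Q(s,a)/\lambda},\qquad\psi(a\mid s)\propto e^{Q^*(s,a)/\lambda}.
\]
The output and its centre are
\[
\hat\pi=\gamma\pi_Z+(1-\gamma)\hat\psi,\qquad\pi^\bullet=\gamma\pi^\circ+(1-\gamma)\psi .
\]
The data sets and $\hat Q$ use $\tO(H^3/(\epsilon\rho)^2)$ samples per pair. The rollouts use $\tO(SAH^3/\rho^2)$ samples in total. Both budgets follow as in \S\ref{sec:pf-sound}. All statements below hold outside an event of negligible probability, which is at most $\delta$.

\paragraph{Closeness to the centre.}
Put $b(s,a)=w(s,a)+w(s)/(AH)$. By \eqref{eq:floor}, $b(s,a)\geq L/(2m)$. Lemma~\ref{lem:table} lets us replace each $Z_i(s,a)$ by $Z_i(s,a)\one\{Z_i(s,a)\leq15b(s,a)\}$. This changes its mean by at most $2e^{-L}\leq\rho'b(s,a)/2$. Hoeffding's inequality then gives $|\bar Z(s,a)-w(s,a)|\leq\rho'b(s,a)$ for all $s,a$. Summing over $a$ gives $|\bar Z(s)-w(s)|\leq2\rho'w(s)$. Hence, entrywise,
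\[
|\pi_Z-\pi^\circ|\leq4\rho'\Big(\pi^\circ+\frac1{AH}\Big).
\]
If $\ell(s,a)>\lambda$, then $\pi_Z$ and $\pi^\circ$ both vanish at $(s,a)$. Otherwise $\psi(a\mid s)\geq1/(eA)$. In both cases $|\pi_Z-\pi^\circ|\leq4\rho'(\pi^\circ+e\psi/H)$. Also $|\hat\psi-\psi|\leq(e^{2\rho'}-1)\psi\leq3\rho'\psi$. Together these give $|\hat\pi-\pi^\bullet|\leq14\rho'\pi^\bullet$, which implies the stated ratio bound and $D(\hat\pi,\pi^\bullet)\le\rho$.

\paragraph{Near-optimality.}
Condition on the outputs of all $n=Km$ runs, and assume that they are all $\lambda$-certificates. Let $\tilde w$ be the conditional mean of $\bar Z$, in which only the rollouts are random. Then $\tilde w(s)\geq1/(eSH)$. Lemma~\ref{lem:mix}, applied to the uniform distribution on these outputs, shows that $\tilde\pi(a\mid s)=\tilde w(s,a)/\tilde w(s)$ is $(\epsilon/40)$-optimal.

Each $\bar Z(s,a)$ is now an average of $n$ independent variables in $[0,1]$. Bernstein's inequality gives $|\bar Z-\tilde w|\leq\sqrt{2\tilde wL/n}+L/n$ entrywise. Treating the cases $\tilde w\geq L/n$ and $\tilde w<L/n$ separately, we get $|\sqrt{\bar Z}-\sqrt{\tilde w}|\leq3\sqrt{L/n}$. Nonzero vectors satisfy $\big\|x/\|x\|_2-y/\|y\|_2\big\|_2\leq2\|x-y\|_2/\|y\|_2$. Therefore
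\[
\sum_a\Big(\sqrt{\pi_Z(a\mid s)}-\sqrt{\tilde\pi(a\mid s)}\Big)^2\leq\frac{36AL}{n\,\tilde w(s)}\leq\frac{12e}{KH}\leq\frac1{16H}.
\]
The policy $\pi_Z$ only uses actions with gap at most $\lambda\leq\epsilon/40$. By Lemma~\ref{lem:robust}, it is $(\epsilon/4)$-optimal.

Finally, the mean gap of $\hat\psi$ at any state is at most $\lambda\log A+2\rho'\lambda\leq\epsilon/4$. Apply \eqref{eq:pd} to $\pi_Z$ and $\hat\pi$. Since $\hat\psi$ has weight $1/H$ in $\hat\pi$,
\[
V^{\pi_Z}-V^{\hat\pi}\leq\max_s\big(V^{\pi_Z}-r^{\hat\psi}-\gamma P^{\hat\psi}V^{\pi_Z}\big)(s)\leq\max_s\big(V^*-r^{\hat\psi}-\gamma P^{\hat\psi}V^*\big)(s)+\frac\epsilon4\leq\frac\epsilon2 .
\]
Thus $\hat\pi$ is $\epsilon$-optimal. \qed

\section{Concluding Remarks}

MDPs and zero-sum Markov games have the same dependence on the horizon when the agent samples once. We have shown that they differ when it samples again. Replanning and reproducibility cost logarithmic factors in MDPs, and a factor $H^2$ for reward-agnostic learners in games. The reason is geometric: Lemma~\ref{lem:mix} blends near-optimal MDP policies at all states at once, whereas an opponent can force the states to switch one at a time.

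Three gaps remain. For reward-aware learners in games with constantly many actions and $S\geq H$, our bounds are $SH^4/\epsilon^2$ and $SH^5/\epsilon^2$. For games with $S\ll H$, we do not know whether the factor $k^2=\Theta(S^2)$ in Theorem~\ref{thm:lb} can be attained. For reward-agnostic learners in MDPs, we do not know whether the additive terms in Theorems~\ref{thm:sound} and \ref{thm:stable} are needed.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2020)]{agarwal2020} A.~Agarwal, S.~Kakade and L.~F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem[Ahlswede and G\'acs(1976)]{ahlswede1976} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Annals of Probability}, 4, 1976.
\bibitem[Azar et~al.(2013)]{azar2013} M.~G. Azar, R.~Munos and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
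\bibitem[Bonami(1970)]{bonami1970} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20, 1970.
\bibitem[Chang et~al.(2004)]{chang2004} H.~S. Chang, R.~Givan and E.~K.~P. Chong. Parallel rollout for online solution of partially observable Markov decision processes. \emph{Discrete Event Dynamic Systems}, 14, 2004.
\bibitem[Derman and Strauch(1966)]{derman1966} C.~Derman and R.~E. Strauch. A note on memoryless rules for controlling sequential control processes. \emph{Annals of Mathematical Statistics}, 37, 1966.
\bibitem[Duchi et~al.(2013)]{duchi2013} J.~C. Duchi, M.~I. Jordan and M.~J. Wainwright. Local privacy and statistical minimax rates. \emph{FOCS}, 2013.
\bibitem[Dwork et~al.(2006)]{dwork2006} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Hopkins et~al.(2025)]{hopkins2025} M.~Hopkins, S.~Liu, C.~Ye and Y.~Yoshida. From generative to episodic: Sample-efficient replicable reinforcement learning. arXiv:2507.11926, 2025.
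\bibitem[Impagliazzo et~al.(2022)]{impagliazzo2022} R.~Impagliazzo, R.~Lei, T.~Pitassi and J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem[Karbasi et~al.(2023)]{karbasi2023} A.~Karbasi, G.~Velegkas, L.~F. Yang and F.~Zhou. Replicability in reinforcement learning. \emph{NeurIPS}, 2023. arXiv:2305.19562.
\bibitem[Kearns et~al.(2002)]{kearns2002} M.~Kearns, Y.~Mansour and A.~Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49, 2002.
\bibitem[Liu et~al.(2021)]{liu2021} Q.~Liu, T.~Yu, Y.~Bai and C.~Jin. A sharp analysis of model-based reinforcement learning with self-play. \emph{ICML}, 2021.
\bibitem[Sidford et~al.(2018)]{sidford2018} A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang and Y.~Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. \emph{NeurIPS}, 2018.
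\bibitem[Singh and Yee(1994)]{singh1994} S.~P. Singh and R.~C. Yee. An upper bound on the loss from approximate optimal-value functions. \emph{Machine Learning}, 16, 1994.
\bibitem[Zhang et~al.(2023)]{zhang2023} K.~Zhang, S.~M. Kakade, T.~Ba\c{s}ar and L.~F. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. \emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2007.07461.
\end{thebibliography}

\appendix

\section{Lower Bounds}\label{app:lb}

Let $k$ be as in Theorem~\ref{thm:lb}, and put
\[
H'=\frac1{1-\gamma^2}\in\Big[\frac H2,H\Big],\qquad g=\frac{100\epsilon}{H'},\qquad\Delta=\frac{200\epsilon}{H'^2},\qquad I=[\gamma-\Delta,\gamma+\Delta].
\]
Since $k-1\leq H/200$ and $\epsilon\leq H/1600$, we have $(k-1)g\leq\epsilon$, $g\leq1$ and $\Delta\leq1/(2H)$. Every $q\in I$ then satisfies
\begin{equation}\label{eq:q}
\frac34\leq H'(1-\gamma q)\leq\frac54,\qquad q(1-q)\geq\frac1{4H}.
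\end{equation}

\subsection{A Game in Which States Must Switch One at a Time}

The \emph{line game} with parameter $\theta\in\mathbb R$ has states $x_1,\dots,x_k$ and discount factor $\gamma^2$. Agent~2 has actions \textsf{up}, \textsf{down} and \textsf{stay}. Any further actions act as \textsf{stay}, and if $k=1$ all of them do. Transitions from $x_i$ are deterministic:
\begin{itemize}
\item if $a=1$, $b=\textsf{up}$ and $i<k$, the state moves to $x_{i+1}$, and we call this joint action an \emph{ascent};
\item if $a\neq1$, $b=\textsf{down}$ and $i>1$, the state moves to $x_{i-1}$;
\item otherwise the state remains $x_i$.
\end{itemize}
The reward is $\theta\,\one\{a=1\}-g\,\one\{\text{ascent}\}$. We describe a policy $\mu$ by the numbers $p_i=\mu(1\mid x_i)$.

\begin{lemma}\label{lem:line}
Let $p$ be $\epsilon$-optimal in the line game with parameter $\theta$.
\begin{enumerate}
\item[(i)] For every $i<k$, if $p_i\geq1/4$ then $p_{i+1}>3/4$.
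\item[(ii)] If $\theta\leq-10\epsilon/H'$, then all $p_i<1/4$. If $\theta\geq10\epsilon/H'$, then all $p_i>3/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta_+=\max\{\theta,0\}$. Never playing action $1$ earns $0$. Always playing it allows at most $k-1$ ascents, and earns at least $\theta H'-\epsilon$. So $p$ must earn at least $\theta_+H'-2\epsilon$, from every state and against every opponent.

Against \textsf{stay}, the policy earns $p_i\theta H'$ from $x_i$. This gives $p_i\leq1/5$ in the first case of (ii), and $p_i\geq4/5$ in the second.

For (i), suppose that $p_i\geq1/4$ and $p_{i+1}\leq3/4$. Start at $x_i$, and let agent~2 play \textsf{up} at $x_i$ and \textsf{down} at $x_{i+1}$. The play remains in these two states. From either of them, an ascent occurs within two steps with probability at least $1/16$. The expected discounted number of ascents is thus at least
\[
\frac1{16}\sum_{j\geq0}(\gamma^2)^{2j+1}=\frac{\gamma^2H'}{16(1+\gamma^2)}\geq\frac{H'}{48}.
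\]
So $p$ earns at most $\theta_+H'-100\epsilon/48<\theta_+H'-2\epsilon$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:chain}
For $t=0,\dots,N$, let $p^t$ be $\epsilon$-optimal in the line game with parameter $\theta_t$, where $\theta_0\leq-10\epsilon/H'$ and $\theta_N\geq10\epsilon/H'$. If $\|p^{t+1}-p^t\|_\infty\leq\eta\leq1/4$ for all $t$, then $N\geq1+k/(4\eta)$.
\end{lemma}
\begin{proof}
Let $t_i$ be the first time at which $p_i^t\geq1/4$, and $t_i'$ the first time at which $p^t_i>3/4$. By Lemma~\ref{lem:line}(ii), both exist and $t_i\geq1$. We have $p_i^{t_i}<1/4+\eta\leq1/2$, so $t_i'-t_i\geq1/(4\eta)$. Lemma~\ref{lem:line}(i) gives $t_{i+1}'\leq t_i$. Hence $N\geq t_1'\geq t_k+k/(4\eta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}

\paragraph{Construction of the Hard Case.}
There are two absorbing states: a reference state $z$, and a sink with zero reward. There are also $n_0=\lfloor(S-2)/(2k)\rfloor\geq S/(8k)$ disjoint copies of a component with states $x_1,\dots,x_k,y_1,\dots,y_k$. Any remaining states are absorbing, with zero reward.

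At $x_i$, the state moves as in the line game with probability $\gamma$. With probability $1-\gamma$ it leaves the line, going to $y_1$ if $a=1$ and to $z$ otherwise.

At $y_j$, action $a=A$ leads to $y_{j+1}$, or to the sink if $j=k$. Each triple $\omega=(y_j,a,b)$ with $a<A$ is a \emph{coin}. It keeps the state at $y_j$ with an unknown probability $q_\omega\in I$, and otherwise leads to the sink. In total there are $n_0k(A-1)B\geq SAB/16$ coins.

\paragraph{Reward Functions.}
On the line, an ascent has reward $0$ and every other joint action has reward $g$. To \emph{select} a coin $\omega=(y_j,a^*,b^*)$, give reward $1/2$ to $\omega$, and reward $1$ to $(y_j,a^*,b)$ for all $b\neq b^*$. All other rewards at the states $y_i$ are $0$. The state $z$ has reward $(1-\gamma)\gamma^{j-1}H'/2$. All these rewards lie in $[0,1]$.

Let $q=q_\omega$ and $v(q)=1/(2(1-\gamma q))$. We claim that $V^*(y_j)=v(q)$, whatever the other coins are. The states after $y_j$ have value $0$. With continuation value $v(q)$ at $y_j$, the stage matrix at $y_j$ has entry $v(q)$ at $(a^*,b^*)$. The other entries of that column are at most $v(q)$. The other entries of that row equal $1+\gamma q'v(q)$ for some $q'\in I$, which is at least $v(q)$ by \eqref{eq:q}. So $(a^*,b^*)$ is a saddle point, and the claim follows from the Bellman equation.

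Consequently $V^*(y_1)=\gamma^{j-1}v(q)$ and $V^*(z)=\gamma^{j-1}v(\gamma)$. Now substitute these values for the exits from the line, and subtract the constant $g+\gamma(1-\gamma)V^*(z)$ from every reward on the line. What remains is the line game with parameter
\[
\theta(q)=\gamma^j(1-\gamma)\big(v(q)-v(\gamma)\big).
\]
Since agent~2 may play optimally off the line, every $\epsilon$-optimal policy of the whole game restricts to an $\epsilon$-optimal policy of this line game.

By \eqref{eq:q}, we have $v'(q)\geq0.32\,\gamma H'^2$ on $I$. Also $\gamma^{j+1}\geq\gamma^2(1-(k-1)/H)\geq1/2$ and $(1-\gamma)H'\geq1/2$. Hence $\theta'(q)\geq0.08H'$, and
\begin{equation}\label{eq:ends}
\theta(\gamma-\Delta)\leq-10\epsilon/H',\qquad\theta(\gamma+\Delta)\geq10\epsilon/H'.
\end{equation}

\paragraph{A Rarely Sampled Coin.}
Let $T_\omega$ be the number of calls to coin $\omega$, and draw all the $q_\omega$ independently and uniformly from $I$.

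If the learner is reward-agnostic, the law of these counts does not depend on the reward. Among the $n\geq SAB/16$ coins, some $\omega$ has $\EE T_\omega\leq T/n$, and we use the reward that selects it. If the learner is reward-aware, we fix a reward that selects one coin at $y_1$ in every copy. Among these $n=n_0$ coins, some $\omega$ has $\EE T_\omega\leq T/n$.

In both cases we can fix the other coins so that $\int_I\EE_qT_\omega\,dq\leq2\Delta T/n$, where $\EE_q$ refers to the game with $q_\omega=q$.

\paragraph{Bounding the Speed of the Output.}
Let $\varphi\in[0,1]$ be any function of the learner's output. The derivative in $q$ of the log-likelihood of the learner's observations is
\[
\Sigma=\sum_{i\leq T_\omega}\frac{\xi_i-q}{q(1-q)},
\]
where $\xi_i\in\{0,1\}$ are the outcomes of coin $\omega$. This is a martingale stopped at a bounded time. So $\EE_q\Sigma=0$ and, by \eqref{eq:q}, $\EE_q\Sigma^2=\EE_qT_\omega/(q(1-q))\leq4H\,\EE_qT_\omega$. Therefore
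\begin{equation}\label{eq:speed}
\Big|\frac d{dq}\EE_q\varphi\Big|=\big|\EE_q[(\varphi-\tfrac12)\Sigma]\big|\leq\sqrt{H\,\EE_qT_\omega}.
\end{equation}
Let $\Lambda$ be the integral of the right side over $I$. By the Cauchy--Schwarz inequality, $\Lambda\leq2\Delta\sqrt{HT/n}$. Put $N=\lfloor4\Lambda\rfloor+1$. Choose $\gamma-\Delta=q_0<\dots<q_N=\gamma+\Delta$ so that the integral over each piece is at most $1/4$. Then $\EE_q\varphi$ changes by at most $1/4$ between consecutive points, for every $\varphi$.

If the learner is sound, let $\mu_t=\EE_{q_t}\hat\mu$. This policy is $\epsilon$-optimal in game $q_t$. Each action probability changes by at most $\eta=1/4$ from $\mu_t$ to $\mu_{t+1}$.

If the learner is stable, let $\mathcal E_t$ be the set of policies that are $\epsilon$-optimal in game $q_t$ and within distance $\rho$ of that game's policy $\mu^\bullet$. In game $q_t$, the output lies in $\mathcal E_t$ with probability at least $2/3$. It lies in $\mathcal E_{t+1}$ with probability at least $2/3-1/4>1/3$. So the two sets intersect. Each has diameter at most $2\rho$. Hence any choices $\mu_t\in\mathcal E_t$ satisfy $D(\mu_t,\mu_{t+1})\leq\eta=4\rho\leq1/4$.

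In both cases, \eqref{eq:ends} and Lemma~\ref{lem:chain} give $4\Lambda\geq N-1\geq k/(4\eta)$. Since $\Delta\leq800\epsilon/H^2$,
\[
T\geq\frac{nk^2}{1024\,\eta^2\Delta^2H}\geq c'\,\frac{nk^2H^3}{\eta^2\epsilon^2}
\]
for an absolute constant $c'>0$. Substituting the values of $n$ and $\eta$ proves the theorem. \qed

\begin{remark}
A replanning agent might also tailor its calls to the current state. A bound of the same kind still holds. Fix one selected coin, and apply \eqref{eq:speed} at each $x_i$ separately with $T_\omega\leq T$. The argument then goes through with $n=1$ and equally spaced points $q_t$. So even a reward-aware agent of this kind needs $\Omega(H^5/\epsilon^2)$ samples per move, in games with $S=\Theta(H)$, $A=2$ and $B=3$. For $\epsilon\le1$, sampling once and committing needs only $\tO(H^4/\epsilon^2)$ samples in total in such games.
\end{remark}

\section{Auxiliary Results}

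\subsection{The Entropy-Regularized Oracle}\label{app:smooth}

The following estimate is standard for regularized matrix games.

\begin{lemma}\label{lem:smooth}
For $M\in\mathbb R^{A\times B}$, let $(x,y)$ be the saddle point of $x^\top My+\tau\operatorname{Ent}(x)-\tau\operatorname{Ent}(y)$. Then $\min_b(x^\top M)_b\geq\operatorname{val}(M)-\tau\log(AB)$. If $(x',y')$ is the saddle point for $M'$, then $\|x-x'\|_{TV}\leq\max_{a,b}|M_{ab}-M'_{ab}|/\tau$.
\end{lemma}
\begin{proof}
The first claim holds because the regularizer lies in $[-\tau\log B,\tau\log A]$. For the second, the optimality conditions are $x\propto e^{My/\tau}$ and $y\propto e^{-M^\top x/\tau}$. With $E=M-M'$, they give
\[
\tau\langle x-x',\log x-\log x'\rangle+\tau\langle y-y',\log y-\log y'\rangle=(x-x')^\top Ey'-x'^\top E(y-y').
\]
Let $u=\|x-x'\|_1+\|y-y'\|_1$. By Pinsker's inequality, the left side is at least $\tau u^2/2$. The right side is at most $u\max_{a,b}|E_{ab}|$. The claim follows because $\|x-x'\|_{TV}\leq u/2$.
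\end{proof}

\subsection{Proof of Lemma \ref{lem:vi}}\label{app:vi}

The vector $V=0$ with any deterministic policy is an $H$-certificate. The following epoch turns a $u$-certificate $(\pi,V)$ into a $(u/2)$-certificate. We start with $u=H$, and repeat while $u>\lambda$. Put $t=u/(120H)$. Each query below is asked for every pair $(s,a)$.
\begin{enumerate}
\item Ask $(s,a,V,1)$ and $(s,a,V^2,H)$. Clip the first answer to $[0,H]$. Let $v_{s,a}$ be the positive part of the second answer minus the square of the first.
\item Put $t_{s,a}=t\,\big(1+v_{s,a}/(H+u^2)\big)$. Ask $(s,a,V,t_{s,a})$, and let $y_{s,a}$ be the answer minus $t_{s,a}$.
\item Put $V_0=V$. For $i=0,\dots,\lceil2H\rceil-1$, ask $(s,a,V_i-V,t)$, and let $z_{s,a}$ be the answer minus $t$. Put
\[
Q_i(s,a)=r(s,a)+\gamma(y_{s,a}+z_{s,a}),\qquad V_{i+1}(s)=\max\{V_i(s),\max_aQ_i(s,a)\}.
\]
Wherever the value strictly increases, set $\pi(s)$ to a maximizing action.
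\end{enumerate}
The procedure is well defined for arbitrary answers. Now assume that the answers so far are accurate.

\paragraph{Correctness.}
We have $|v_{s,a}-\Var_{P_{s,a}}(V)|\leq3H$ and
\[
r(s,a)+\gamma P_{s,a}V_i-4t_{s,a}\leq Q_i(s,a)\leq r(s,a)+\gamma P_{s,a}V_i .
\]
The iterates are nondecreasing, so the upper bound preserves the property $V_i\leq r^\pi+\gamma P^\pi V_i$. In particular, $V\leq V_i\leq V^*$.

Let $\pi^*$ be a deterministic optimal policy, with kernel $P^*$ and reward $r^*$. Put $t^*(s)=t_{s,\pi^*(s)}$. The lower bound on $Q_i$ gives $V^*-V_{i+1}\leq\gamma P^*(V^*-V_i)+4t^*$. The error at the end of the epoch is therefore at most
\begin{equation}\label{eq:epoch}
e^{-2}u+4\,\|(I-\gamma P^*)^{-1}t^*\|_\infty .
\end{equation}
We bound the second term by the total variance argument of \citet{azar2013}. Since $\gamma P^*V^*=V^*-r^*$,
\[
\gamma\Var_{P^*}(V^*)\leq\gamma P^*(V^*)^2-(V^*-r^*)^2\leq2H-(I-\gamma P^*)(V^*)^2 .
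\]
Thus $(I-\gamma P^*)^{-1}\Var_{P^*}(V^*)\leq2H^2/\gamma\leq3H^2$. Moreover, $v_{s,a}\leq3H+2u^2+2\Var_{P_{s,a}}(V^*)$. It follows that
\[
(I-\gamma P^*)^{-1}t^*\leq t\Big(H+\frac{9H^2+2Hu^2}{H+u^2}\Big)\leq10Ht=\frac u{12}.
\]
So \eqref{eq:epoch} is at most $(e^{-2}+1/3)u\leq u/2$.

\paragraph{Costs.}
The queries in Steps 1 and 3 cost $\mathcal O(H^2)$ each, because $0\leq V\leq H$ and $0\leq V_i-V\leq u$. In Step 2, we have $\Var_{P_{s,a}}(V)\leq v_{s,a}+3H\leq3(H+u^2)\,t_{s,a}/t$ and $t_{s,a}\ge t$. The cost is therefore at most $3(H+u^2)/t^2+H/t=\mathcal O(H^3/\lambda^2)$. We take these bounds as the numbers $\chi_j$. Each epoch then has $\mathcal O(H)$ queries and total cost $\mathcal O(H^3/\lambda^2)$ per pair, and there are $\lceil\log_2(H/\lambda)\rceil$ epochs. \qed

\end{document}
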